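\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem*{thm}{Theorem}

\title{Convex separation from convex optimization by one inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brierley, Navascu\'es and V\'ertesi showed that Gilbert's algorithm separates a point from a convex set with a number of linear optimizations that is independent of the dimension. They also bounded its speed of convergence for arbitrary sets, exterior points, interior points and curved sets. We deduce all of these results from one inequality, obtained by multiplying two one-line estimates. The length of the step cancels in the product, so it is never computed or chosen, and full steps need no separate treatment. The resulting recursions telescope, and the same sums count the oracle calls: at most $\lceil D^2/\delta^2\rceil$ for diameter $D$ and accuracy $\delta$, and at most $\lceil 2(D+1/R)/\delta\rceil$ for curvature $R$. These orders of growth are known; our contribution is the proof.
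\end{abstract}

\section{Introduction}

For many convex sets it is easier to maximize a linear function than to decide whether a given point belongs to the set. The ellipsoid method reduces the second task to the first \cite{GLS}, at a cost that grows with the dimension. In their search for Bell inequalities, Brierley, Navascu\'es and V\'ertesi \cite{BNV} used instead a dimension-free reduction based on Gilbert's algorithm \cite{Gilbert}. This note gives a short proof of their convergence theorem.

Throughout, $S\subset\mathbb R^n$ is a compact convex set of diameter $D>0$, and an oracle returns a maximizer over $S$ of any linear function. We are given a point $\bar r\in\mathbb R^n$, whose distance to $S$ is denoted by $d^*$.

\begin{defn}
A solution of \emph{weak separation} (WSEP) with accuracy $\delta>0$ is either a point $\bar s\in S$ with $\|\bar r-\bar s\|<\delta$, or a \emph{witness}: a vector $\bar u$ with $\bar u\cdot\bar r>\max_{\bar s\in S}\bar u\cdot\bar s$.
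\end{defn}

\begin{defn}
As in \cite{BNV}, $S$ has \emph{curvature} $R>0$ if, whenever $\bar u$ is an outer unit normal to $S$ at a boundary point $\bar s'$,
\begin{equation}\label{curv}
\bar u\cdot(\bar s'-\bar s)\ \ge\ R\left(\|\bar s'-\bar s\|^2-[\bar u\cdot(\bar s'-\bar s)]^2\right)\qquad\text{for all }\bar s\in S.
\end{equation}
For such a set we write $M\equiv D+1/R$.
\end{defn}

After $k$ oracle calls, Gilbert's algorithm holds a point of $S$ at some distance $d_k$ from $\bar r$. The result to be proved is the following.

\begin{thm}
For every starting point and every $k\ge1$:
\begin{enumerate}
\item $d_k-d^*\le D/\sqrt{k+1}$.
\item If $d^*>0$, then $d_k-d^*\le 2D^2/(d^*k)$.
\item If $S$ contains the ball of radius $g>0$ around $\bar r$, then $d_k\le(1-g^2/D^2)^{k/2}d_0$.
\item If $S$ has curvature $R$, then $d_k-d^*\le\left(1+\frac{d^*}{2M}\right)^{-k}(d_0-d^*)$.
\item If $S$ has curvature $R$, then $d_k-d^*\le 2M/k$.
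\end{enumerate}
Moreover, the algorithm solves WSEP within $\lceil D^2/\delta^2\rceil$ oracle calls, and within $\lceil 2M/\delta\rceil$ calls if $S$ has curvature $R$.
\end{thm}

The numbers of calls derived in \cite{BNV} are larger, namely $O(D^4/\delta^4)$ and $O\big((M/\delta)\log(D/\delta)\big)$. The proof there computes the optimal step and, in each regime, distinguishes steps that reach the oracle's point from steps that stop short of it. It then solves several nonlinear recursions, and obtains a witness by a perturbation argument around the nearest point of $S$.

Gilbert's algorithm is the Frank--Wolfe method \cite{FW} with exact line search, applied to the squared distance, and up to constants the five rates are known in that setting. Items 1 and 2 are usually proved by comparison with the step $2/(k+2)$ and an induction \cite{Jaggi,Pokutta,RT}. A further theorem on the duality gap then gives separation in $13.5\,D^2/\delta^2$ calls \cite{Pokutta}. Item 3 has its own argument \cite{GM,BT,RT}. Item 4 goes back to Levitin and Polyak \cite{LP}. Item 5 is due to Garber and Hazan \cite{GH}, who use a lemma with two cases and an induction with three. The closest unified treatment is that of Pe\~na \cite{Pena}. His recursion contains a term $\min\{1,\cdot\}$ coming from the truncation of the step, so the run is split into two phases, the second of which is handled by a lemma on nonlinear recursions. Most of these works allow general smooth objectives, whereas we only treat the Euclidean distance.

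We borrow two ideas. Tracking the reciprocal of the error is the method of Dantzig's analysis of von Neumann's algorithm \cite{Dantzig,EF}, which already gives separation in $O(1/\delta^2)$ steps; see also Kalantari's triangle algorithm \cite{Kalantari} and, for the ball, \cite[Proposition 3]{Halbey}. Measuring the error from the best lower bound supplied by the oracle is done in \cite{FG,Pena}. The ways in which an inner ball and curvature constrain the oracle's answer are also standard, and we rederive them as in \cite{BNV,GH}.

The ingredient that we believe to be new is inequality (\ref{key}) below, together with its derivation. It bounds the progress of a step in terms of the gaps both \emph{before and after} the step. In this form it is valid whether or not the step is truncated, and dividing by the two errors leaves a difference of reciprocals. This removes the formula or schedule for the step, the case distinctions, the lemma on recursions and the separate argument for witnesses. The proof occupies Sections~\ref{alg} and~\ref{conv} and relies on no cited result.

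\section{Description of the algorithm}\label{alg}

\paragraph{Gilbert's algorithm}
Start from any $\bar s_0\in S$ and repeat the following for $k=0,1,\dots$
\begin{enumerate}
\item Put $d_k\equiv\|\bar r-\bar s_k\|$. If $d_k=0$, stop, and regard all later distances as zero. Otherwise put $\bar u_k\equiv(\bar r-\bar s_k)/d_k$.
\item Ask the oracle for a point $\bar s_k'\in S$ maximizing $\bar u_k\cdot\bar s$.
\item Let $\bar s_{k+1}$ be the point of the segment $[\bar s_k,\bar s'_k]$ nearest to $\bar r$.
\end{enumerate}

\paragraph{Margin, gap and length}
To each iteration we attach the numbers
\[
m_k\equiv\bar u_k\cdot(\bar r-\bar s_k'),\qquad
t_k\equiv d_k-m_k=\bar u_k\cdot(\bar s_k'-\bar s_k),\qquad
\ell_k\equiv\|\bar s'_k-\bar s_k\|.
\]
By step 2, $m_k=\min_{\bar s\in S}\bar u_k\cdot(\bar r-\bar s)$. Hence $\bar u_k$ is a witness exactly when $m_k>0$. Since $\bar u_k$ is a unit vector, we also have
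\begin{equation}\label{basic}
m_k\le d^*\le d_{k+1}\le d_k,\qquad 0\le t_k\le\ell_k\le D.
\end{equation}

\section{Proof of convergence}\label{conv}

Consider iteration $j$, and put $\bar x\equiv\bar r-\bar s_j$, $\bar y\equiv\bar r-\bar s'_j$ and $\bar z\equiv\bar r-\bar s_{j+1}$. Then $\bar x\cdot\bar y=d_jm_j$, and $\bar x-\bar z=\epsilon(\bar x-\bar y)$ for some $\epsilon\in[0,1]$. As $\bar z$ is the shortest vector in $[\bar x,\bar y]$, the squared norm has a nonnegative derivative at $\bar z$ towards each endpoint. That is, $\bar z\cdot\bar x\ge d_{j+1}^2$ and $\bar z\cdot\bar y\ge d_{j+1}^2$. Each endpoint gives one estimate:
\begin{align}
\epsilon\,d_jt_j&=\bar x\cdot(\bar x-\bar z)\ \le\ d_j^2-d_{j+1}^2,\label{one}\\
\epsilon\,\ell_j^2&=(\bar x-\bar z)\cdot(\bar x-\bar y)\ \ge\ d_j^2-d_jm_j-d_jd_{j+1}+d_{j+1}^2\ \ge\ d_j(d_{j+1}-m_j).\label{two}
\end{align}
In (\ref{two}) we also used $\bar z\cdot\bar x\le d_jd_{j+1}$ and then $d_j^2+d_{j+1}^2\ge2d_jd_{j+1}$. Multiplying (\ref{one}) by $\ell_j^2$ and (\ref{two}) by $d_jt_j\ge0$ makes the left sides equal, so
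\begin{equation}\label{key}
\boxed{\ \ell_j^2\,(d_j^2-d_{j+1}^2)\ \ge\ d_j^2\,(d_j-m_j)(d_{j+1}-m_j).\ }
\end{equation}

Now fix $k\ge1$ and a number $c\ge0$ such that $m_j\le c$ for all $j<k$. The choice $c=d^*$ is always allowed, and will give the rates. The choice $c=0$ is allowed if the first $k$ calls produce no witness, and will give WSEP.

Put $e_j\equiv d_j-c$. We seek upper bounds on $e_k$, so we may assume $e_k>0$. Then $0<e_{j+1}\le e_j\le t_j\le\ell_j\le D$ for all $j<k$. In (\ref{key}), use $d_j^2-d_{j+1}^2\le2d_j(e_j-e_{j+1})$ on the left and $d_{j+1}-m_j\ge e_{j+1}$ on the right, and divide by $2d_j\ell_j^2e_je_{j+1}$. Since $d_j=c+e_j$, the result is
\begin{equation}\label{rec}
\frac1{e_{j+1}}\ \ge\ \frac1{e_j}+\frac{c+e_j}{2}\cdot\frac{t_j}{e_j\ell_j^2}\qquad(j<k).
\end{equation}
It remains to bound the last fraction and to keep one of the two terms of $c+e_j$.

\subsection{Arbitrary sets}\label{arb}

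Since $t_j\ge e_j$ and $\ell_j\le D$, the last fraction in (\ref{rec}) is at least $1/D^2$. Keeping $e_j$ and squaring gives $e_{j+1}^{-2}\ge\big(e_j^{-1}+e_j/(2D^2)\big)^2\ge e_j^{-2}+D^{-2}$. Keeping $c$ gives $e_{j+1}^{-1}\ge e_j^{-1}+c/(2D^2)$. Summing over $j<k$,
\begin{equation}\label{flat}
\frac1{e_k^2}\ge\frac1{e_0^2}+\frac k{D^2}\ge\frac{k+1}{D^2},
\qquad\qquad
\frac1{e_k}\ge\frac1{e_0}+\frac{ck}{2D^2}.
\end{equation}
With $c=d^*$ we obtain items 1 and 2. With $c=0$, the first bound shows that $k=\lceil D^2/\delta^2\rceil$ calls without a witness force $d_k<\delta$, which solves WSEP.

If $S$ contains the ball of radius $g$ around $\bar r$, then $\bar r+g\bar u_j\in S$, so $m_j\le-g$. Thus (\ref{key}) gives $D^2(d_j^2-d_{j+1}^2)\ge g^2d_j^2$ at every iteration, which proves item 3.

\subsection{Sets with curvature}

The vector $\bar u_j$ is an outer unit normal at $\bar s_j'$. Taking $\bar s=\bar s_j$ in (\ref{curv}) gives $\ell_j^2\le t_j^2+t_j/R\le Mt_j$, so the last fraction in (\ref{rec}) is at least $1/(Me_j)$. Hence
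\[
\frac1{e_{j+1}}\ \ge\ \Big(1+\frac c{2M}\Big)\frac1{e_j}+\frac1{2M}.
\]
Discarding either the last term or the term containing $c$, and iterating,
\begin{equation}\label{round}
\frac1{e_k}\ge\Big(1+\frac c{2M}\Big)^k\frac1{e_0},
\qquad\qquad
\frac1{e_k}\ge\frac1{e_0}+\frac k{2M}.
\end{equation}
With $c=d^*$ we obtain items 4 and 5. With $c=0$, the second bound shows that $k=\lceil 2M/\delta\rceil$ calls without a witness force $d_k<\delta$. The theorem is proved.\hfill$\square$

\section{How sharp are the bounds?}

Let us check that nothing has been lost with respect to the explicit estimates of \cite{BNV}. Take $c=d^*$. The first bound in (\ref{flat}) and item 3 coincide with the estimates given there. For items 2 and 5, the estimates in \cite{BNV} have the form $e_k\le\Delta/(k+e_0/\Delta)$, with $\Delta=2D(D+d^*)/d^*$ and $\Delta=2M$ respectively. The second bounds in (\ref{flat}) and (\ref{round}) give $e_k\le\Delta/(k+\Delta/e_0)$, which is stronger because $e_0\le D<\Delta$. The dimensionless expression $O(D^2/((d^*)^2k))$ in the introduction of \cite{BNV} is item 2 written for the relative error $e_k/d^*$.

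The contraction factor in item 4 is $1-d^*/(2M+d^*)$, while that of \cite{BNV} is $1-\lambda$ with $\lambda=\frac12\min\{1,d^*/M\}$. The number $d^*/(2M+d^*)$ is always at least $\frac23\lambda$, so item 4 has the order claimed there, and it exceeds $\lambda$ when $d^*>2M$. The constant $\lambda$ itself can be recovered from (\ref{one}) in the usual way. If $e_j>0$, minimizing the quadratic in step 3 gives $\epsilon=\min\{1,d_jt_j/\ell_j^2\}$, which is at least $2\lambda$ because $\ell_j^2\le Mt_j$. Then (\ref{one}) yields $e_j-e_{j+1}\ge\epsilon t_j/2\ge\lambda e_j$.

A standard example \cite{Jaggi,Pokutta} shows that item 1 is sharp within a factor of two. Let $S$ be the probability simplex in $\mathbb R^n$ with $n=2(k+1)$, so that $D^2=2$, and let $\bar r$ be its center. If $\bar s_0$ and the oracle's answers are vertices, then $\bar s_k$ has at most $k+1$ nonzero coordinates, and
\[
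d_k^2=\|\bar s_k\|^2-\frac1n\ \ge\ \frac1{k+1}-\frac1n=\frac{D^2}{4(k+1)}.
\]
No witness exists here, so the algorithm can need of the order of $D^2/\delta^2$ calls to solve WSEP. For curved sets, Halbey et al.\ \cite[Theorem 6]{Halbey} show that the order $1/k$ in item 5 is attained, up to any prescribed number of iterations, when $\bar r$ lies on the boundary of a ball and $\bar s_0$ is suitably chosen.

\section{Applications to variants of the algorithm}

The numerical work on Bell and steering inequalities in \cite{BNV}, which we do not revisit, uses two modifications of the algorithm. The same proof applies to them as follows.

\paragraph{Memory}
Suppose that step 3 returns any point of $S$ at least as close to $\bar r$ as the best point of the segment, for instance by using stored answers of the oracle. Lowering $d_{j+1}$ cannot decrease the left side of (\ref{key}) or increase its right side. So (\ref{basic}) and (\ref{key}) remain true, and with them the whole theorem.

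\paragraph{A heuristic oracle}
The derivation of (\ref{key}) is valid for any $\bar s'_j\in S$ with $t_j\ge0$. Consequently, the argument of Section~\ref{arb} with $c=0$ only needs points $\bar s'_j\in S$ with $\bar u_j\cdot(\bar r-\bar s_j')\le0$, however they are found; compare the pivots of \cite{Kalantari}. One may therefore call the exact oracle only when a heuristic fails to supply such a point. WSEP is still solved within $\lceil D^2/\delta^2\rceil$ iterations.

\end{document}
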